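# A SHORT PROOF OF DE LATHAUWER'S UNIQUENESS CRITERION FOR THE DECOMPOSITION OF A TENSOR IN RANK-$(L_r,L_r,1)$ TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of De Lathauwer's criterion for essential uniqueness of a decomposition in rank-$(L_r,L_r,1)$ terms. The criterion is sufficient when the third-mode vectors are linearly independent. It is necessary when the $L_r$ are read as upper bounds on the ranks in competing decompositions, and an example shows that this reading cannot be dispensed with. The induction and case analysis of the original sufficiency proof are replaced by the choice of one nonzero term of a determinant. Under the same hypotheses, the argument gives uniqueness among all decompositions with no more terms and no larger total rank.

**Key words.** multilinear algebra, higher-order tensor, block term decomposition, uniqueness, low-rank basis

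**AMS subject classifications.** 15A03, 15A69

## 1. Introduction

Section 1.1 fixes the notation. Section 1.2 reviews earlier work on the criterion, and section 1.3 describes our contribution and the plan of the paper.

### 1.1. Preliminaries

We write $a$, $\mathbf a$, $\mathbf A$, and $\mathcal A$ for a scalar, a vector, a matrix, and a tensor over $\mathbb K=\mathbb R$ or $\mathbb C$. A matrix $\mathbf A$ has entries $a_{ij}$, columns $\mathbf a_j$, and column space $\operatorname{span}(\mathbf A)$. Stacking its columns gives the vector $\operatorname{vec}(\mathbf A)$.

The outer product $\mathbf E\circ\mathbf c$ is the third-order tensor with entries $e_{ij}c_k$. It is a *rank-$(L,L,1)$ term* if $\operatorname{rank}(\mathbf E)=L\geqslant1$ and $\mathbf c\neq\mathbf 0$. Two nonzero terms $\mathbf E\circ\mathbf c$ and $\tilde{\mathbf E}\circ\tilde{\mathbf c}$ are equal exactly when $\tilde{\mathbf E}=\lambda\mathbf E$ and $\mathbf c=\lambda\tilde{\mathbf c}$ for some $\lambda\neq0$.

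### 1.2. Earlier work

The criterion is the main result of De Lathauwer [2, Theorem 2.4], who applied it to the blind separation of exponential polynomials. It requires every linear combination of two or more of the matrices in the decomposition to have higher rank than each matrix involved. For rank-1 terms it is due to Jiang and Sidiropoulos [5]. Yang returns to its proof in [9, section 5]. Further uniqueness results, including results that compare decompositions with different lists of ranks, appear in [3, 4].

When the third-mode vectors are independent, the problem amounts to finding a basis of low-rank matrices for the span of the slices of the tensor [3, section 1.1]. Nakatsukasa, Soma, and Uschmajew [8] study such bases through a greedy algorithm and show that all bases of least total rank have the same list of ranks. Koiran and Oliveira [6, Appendix B] use the span of the slices to prove Jennrich's uniqueness theorem for rank-1 terms.

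### 1.3. Goals and organization

Our goal is a proof of the criterion for arbitrary, possibly unequal, $L_r$ that needs only elementary linear algebra. Two decompositions are related by a nonsingular matrix, and a nonzero term of its determinant pairs the new terms with the old ones. The criterion says that rank cannot decrease within a pair. Adding up the ranks then identifies all the terms at once.

Section 2.1 contains the definitions, section 2.2 the proof and two examples, and section 2.3 a comparison with earlier arguments. Section 3 concludes.

## 2. The decomposition in rank-$(L_r,L_r,1)$ terms

### 2.1. Definition and representation

DEFINITION 2.1. *A decomposition of $\mathcal T\in\mathbb K^{I_1\times I_2\times I_3}$ in rank-$(L_r,L_r,1)$ terms is an expression*

$$\mathcal T=\sum_{r=1}^R\mathbf E_r\circ\mathbf c_r,\qquad \operatorname{rank}(\mathbf E_r)=L_r\geqslant1,\quad \mathbf c_r\neq\mathbf 0. \tag{2.1}$$

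As in [2], $R$ is taken to be minimal. We use only one consequence of this: no two of the $\mathbf E_r$ are proportional, since otherwise two terms could be merged without raising the rank.

We compare (2.1) with expressions

$$\mathcal T=\sum_{r=1}^R\tilde{\mathbf E}_r\circ\tilde{\mathbf c}_r. \tag{2.2}$$

Zero terms are allowed in (2.2), so shorter sums are included.

DEFINITION 2.2. *Decomposition (2.1) is essentially unique if every expression (2.2) with $\operatorname{rank}(\tilde{\mathbf E}_r)\leqslant L_r$ for all $r$ has the same terms as (2.1), up to order.*

Reading the $L_r$ as upper bounds is the convention of [3, Definition 1.1], and it is the one used in the necessity argument of [2]. Uniqueness in this sense implies uniqueness among decompositions whose ranks are exactly $L_r$.

Put $\mathbf F=[\operatorname{vec}(\mathbf E_1)\ \cdots\ \operatorname{vec}(\mathbf E_R)]$ and $\mathbf C=[\mathbf c_1\ \cdots\ \mathbf c_R]$, and define $\tilde{\mathbf F}$ and $\tilde{\mathbf C}$ in the same way from (2.2). Entry by entry, the equality of the two sums reads

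$$\mathbf F\mathbf C^T=\tilde{\mathbf F}\tilde{\mathbf C}^T. \tag{2.3}$$

### 2.2. Uniqueness

The following is [2, Theorem 2.4], with a slightly stronger conclusion in part (i).

THEOREM 2.3. *Given (2.1), write $\mathbf E(\mathbf w)=\sum_r w_r\mathbf E_r$ for $\mathbf w\in\mathbb K^R$, and consider two conditions:*

(C1) *$\operatorname{rank}(\mathbf E(\mathbf w))>\max\{L_r: w_r\neq0\}$ whenever $\mathbf w$ has two or more nonzero entries.*

(C2) *$\mathbf C$ has full column rank.*

(i) *If (C1) and (C2) hold, then (2.1) is essentially unique. More generally, every expression (2.2) with $\sum_r\operatorname{rank}(\tilde{\mathbf E}_r)\leqslant\sum_rL_r$ has the same terms as (2.1), up to order.*

(ii) *If (C1) fails, then (2.1) is not essentially unique, whether or not (C2) holds.*

*Proof.* (i) Condition (C1) says that

$$w_r\neq0\ \Longrightarrow\ \operatorname{rank}(\mathbf E(\mathbf w))\geqslant L_r,\ \text{ with equality only if } w_s=0 \text{ for all } s\neq r. \tag{2.4}$$

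In particular, $\mathbf E(\mathbf w)\neq\mathbf 0$ for $\mathbf w\neq\mathbf 0$, so $\mathbf F$ has full column rank. By (C2) and (2.3), the $R$-dimensional space $\operatorname{span}(\mathbf F)=\operatorname{span}(\mathbf F\mathbf C^T)$ lies in the span of the $R$ columns of $\tilde{\mathbf F}$. These columns are therefore a basis of it. Thus $\tilde{\mathbf F}=\mathbf F\mathbf X$ with $\mathbf X$ nonsingular, that is, $\tilde{\mathbf E}_r=\mathbf E(\mathbf x_r)$ for all $r$.

Some term in the permutation expansion of $\det\mathbf X$ is nonzero, so we can reorder the terms of (2.2) to make every $x_{rr}$ nonzero. Then (2.4) gives $\operatorname{rank}(\tilde{\mathbf E}_r)\geqslant L_r$ for every $r$. The bound on the sum of the ranks forces equality for every $r$, so $\mathbf X$ is diagonal by (2.4).

Canceling $\mathbf F$ in (2.3) gives $\mathbf C^T=\mathbf X\tilde{\mathbf C}^T$. Hence $\tilde{\mathbf E}_r=x_{rr}\mathbf E_r$ and $\mathbf c_r=x_{rr}\tilde{\mathbf c}_r$, and the terms coincide.

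(ii) We use the exchange from [2]. Since (C1) fails, there are $\mathbf w$ and $p\neq q$ with $w_pw_q\neq0$ and $\operatorname{rank}(\mathbf E(\mathbf w))\leqslant L_p$. Scale $\mathbf w$ so that $w_p=1$. Then

$$\mathcal T=\mathbf E(\mathbf w)\circ\mathbf c_p+\sum_{r\neq p}\mathbf E_r\circ(\mathbf c_r-w_r\mathbf c_p),$$

and this expression obeys the rank bounds. Its term $\mathbf E_q\circ(\mathbf c_q-w_q\mathbf c_p)$ differs from $\mathbf E_q\circ\mathbf c_q$ because $w_q\mathbf c_p\neq\mathbf 0$. It differs from the other terms of (2.1) because no other $\mathbf E_r$ is proportional to $\mathbf E_q$. ∎

*Remark 1.* The proof works over any field. Taking every $L_r=1$ gives the criterion for the canonical polyadic decomposition [5], [2, Theorem 2.3], which therefore needs no separate treatment.

Two examples follow. The first shows why the new terms have to be paired with the old ones. The second shows why Definition 2.2 uses upper bounds.

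*Example 1.* Let $\mathbf C$ be the $3\times3$ identity matrix, and let

$$\mathbf E_1=\operatorname{diag}(1,0,0,0),\qquad \mathbf E_2=\operatorname{diag}(0,1,0,0),\qquad \mathbf E_3=\operatorname{diag}(0,0,1,1).$$

The ranks are $(1,1,2)$. Since $\operatorname{rank}(\mathbf E(\mathbf w))=\sum_{w_r\neq0}L_r$, condition (C1) holds. Yet $\mathbf E_1+\mathbf E_2$ lies in the span, has rank $L_3$, and is not a multiple of any $\mathbf E_r$. So when the ranks are unequal, a candidate $\tilde{\mathbf E}_r$ cannot be excluded from its own rank alone. The determinant supplies the information that the $\tilde{\mathbf E}_r$ together form a basis.

*Example 2.* Let $\mathbf C$ be the $2\times2$ identity matrix, and let

$$\mathbf E_1=\operatorname{diag}(1,0,1,1),\qquad \mathbf E_2=\operatorname{diag}(0,1,1,1).$$

Here $L_1=L_2=3$, and $R=2$ is minimal because $\mathbf F\mathbf C^T$ has rank 2. If $w_1w_2\neq0$, then

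$$\mathbf E(\mathbf w)=\operatorname{diag}(w_1,\,w_2,\,w_1+w_2,\,w_1+w_2)$$

has rank 4 or 2. The value 2 occurs for $w_1=-w_2$, so (C1) fails.

As in the proof above, any expression (2.2) has $\tilde{\mathbf F}=\mathbf F\mathbf X$ and $\mathbf C^T=\mathbf X\tilde{\mathbf C}^T$ with $\mathbf X$ nonsingular. If both $\tilde{\mathbf E}_r$ have rank exactly 3, then each column of $\mathbf X$ has a single nonzero entry, and the terms are those of (2.1). Part (ii) would therefore be false if competing decompositions had to have ranks exactly $L_r$. That the two notions of uniqueness can differ was already pointed out in [3, section 1.1].

### 2.3. Comparison with earlier arguments

The sufficiency proof in [2] sorts the ranks, splits (C1) into $R$ conditions, and passes to pseudoinverses of the two third-mode factor matrices. It then identifies the terms one at a time by an induction whose step examines five cases. All of this is replaced here by the second paragraph of the proof of (i).

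The argument in [9, section 5] is by contradiction. It places a matrix of the competing decomposition, of rank at most $L_r$, in the span of some of the original matrices. When all the $L_r$ are equal, this observation settles the matter, and we claim no gain in that case. When they are unequal, Example 1 shows that a further step is required. We have seen only part of that section and do not judge whether it supplies such a step. The only complete argument for unequal ranks that we have been able to examine is the induction in [2].

The tools themselves are known. The change of basis underlies the earlier arguments. Pairing two bases through a nonzero term of a determinant is the classical linear case of bijective basis exchange in matroids [1]. The same device, combined with a count of nonzero entries, is used to prove identifiability under sparsity assumptions in independent component analysis [7, 10]. Our contribution is to apply it with matrix rank as the quantity counted.

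## 3. Conclusion

Under (C1) and (C2), the matrices of any $R$-term decomposition can be paired with the $\mathbf E_r$ so that no rank decreases. Equality in a pair holds only for a scalar multiple. Hence (2.1) is the only decomposition of least total rank among those with at most $R$ terms, which proves the sufficiency of De Lathauwer's criterion. Necessity, with the ranks read as upper bounds, follows from his exchange identity.

## REFERENCES

[1] R. A. Brualdi, *Comments on bases in dependence structures*, Bull. Austral. Math. Soc., 1 (1969), pp. 161–167.

[2] L. De Lathauwer, *Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1451–1474.

[3] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020); arXiv:1808.02423.

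[4] N. Govindarajan, E. N. Epperly, and L. De Lathauwer, *$(L_r,L_r,1)$-decompositions, sparse component analysis, and the blind separation of sums of exponentials*, SIAM J. Matrix Anal. Appl., 43 (2022), doi:10.1137/21M1426444.

[5] T. Jiang and N. D. Sidiropoulos, *Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints*, IEEE Trans. Signal Process., 52 (2004), pp. 2625–2636.

[6] P. Koiran and R. Oliveira, *Tensor decomposition beyond uniqueness, with an application to the minrank problem*, arXiv:2510.26587, 2025.

[7] S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste, and S. Lacoste-Julien, *Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA*, arXiv:2107.10098, 2021.

[8] Y. Nakatsukasa, T. Soma, and A. Uschmajew, *Finding a low-rank basis in a matrix subspace*, Math. Program., 162 (2017); arXiv:1503.08601.

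[9] M. Yang, *On partial and generic uniqueness of block term tensor decompositions*, arXiv:1301.0920, 2013.

[10] Y. Zheng, I. Ng, and K. Zhang, *On the identifiability of nonlinear ICA: Sparsity and beyond*, arXiv:2206.07751, 2022.
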